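# When Does Adaptivity Increase the Capacity of Group Testing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study group testing in which the outcome of a test is a noisy function of the number of defectives in the pool. Assuming only that there are finitely many outcomes and that their law converges as this number grows, we determine exactly when adaptivity increases the capacity. Either a Poisson count achieves the Shannon capacity of the channel from count to outcome, and adaptivity gains nothing, or two stages already beat every non-adaptive design. Among monotone binary tests, only noisy threshold tests fall in the first case. In particular, adaptivity increases the capacity of the dilution model at every noise level. We identify the adaptive capacity with a many-user feedback capacity and approach it with efficient algorithms. For tests that report 0, 1, or at least 2 defectives, we show that the adaptive capacity is exactly $\log 3$ and that no bounded number of stages attains it.

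## I. Introduction

In group testing, one searches for a set $S$ of $k$ defective items among $p$ items by testing pools [1], [2]. The usual noise models compute the OR of the pooled items and pass this bit through a channel. For these models, non-adaptive designs already achieve the capacity of that channel under approximate recovery, and adaptivity cannot improve on it [3]–[5].

Many tests instead respond to the *number* of defectives. A pool $T$ then produces an outcome

$$Y\sim W_N,\qquad N=|T\cap S|, \tag{1}$$

where $W_0,W_1,\dots$ are known distributions. Examples include threshold tests [7], semi-quantitative tests [8], and the following two models.

- In the **dilution model** [6], each defective independently goes unnoticed with probability $u\in(0,1)$. The outcome is binary and $W_s(0)=u^s$.
- In the **collision model** of random access [9], $Y=\min\{N,2\}$.

Aldridge [10] asked whether adaptive and non-adaptive testing need asymptotically the same number of tests under (1), and drew attention to the intermediate case of a fixed number of stages. We answer the first question at the level of capacity, and show that the dependence on the number of stages can continue indefinitely.

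### A. Problem Setup

The set $S$ is uniform among the $k$-subsets of $\{1,\dots,p\}$, with $k\to\infty$ and $k=o(p)$. Logarithms are natural, $H_2$ is the binary entropy function, and $\ell=\log(p/k)$. Outcomes follow (1), with independent noise in different tests.

Throughout, the channel $W$ is fixed, its output alphabet is finite, the $W_s$ are not all equal, and $W_s$ converges as $s\to\infty$. Convergence is automatic for monotone binary tests. We discard outcomes that are impossible under every $W_s$.

An $r$-stage algorithm performs at most $n$ tests in $r$ batches, each chosen using the outcomes of the earlier batches. It achieves *approximate recovery* if its estimate satisfies $|\widehat S\triangle S|/k\to0$ in probability. Its rate is $\liminf k\ell/n$. Let $C_r$ be the supremum of the rates achievable in $r$ stages, and let $C_\infty$ be the supremum with unrestricted adaptivity. Exact recovery is treated in Proposition 1.

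### B. Related Work

**Information-theoretic limits.** The non-adaptive theory of (1) goes back to Malyutov [12] and to Atia and Saligrama [6]. Cheng, Jaggi and Zhou [13] studied scaling laws for monotone binary tests.

It was argued in [10], by analogy with Shannon's feedback theorem, that the non-adaptive converse also applies to adaptive testing. Aksoylar and Saligrama [14] observed that this argument assumes identically distributed inputs. Working mainly with scaling laws, they conjectured that adaptivity helps only in the presence of power constraints. At the level of leading constants, Theorem 1 shows that adaptivity helps unless Shannon's bound forbids it.

**Adaptive algorithms.** Our starting point is Scarlett's four-stage algorithm for symmetric noise [11], which builds on [15], [16]. It places the items in bins, finds the occupied bins, and applies a channel code within each one. Wang and Guruswami [17] obtained the optimal coefficient of $k\ell$ for any noisy version of the OR by a related method. In these algorithms, each isolated defective is located separately from the others.

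**Multiple-access channels.** Feedback can increase the capacity of a multiple-access channel, as shown by Gaarder and Wolf [18] and by Cover and Leung [19]. The corresponding benefit is known for quantitative testing with two defectives; see [20] and its references. Noorzad, Effros and Langberg [21] studied the benefit of cooperation links when dependent inputs outperform independent ones. These results concern a fixed number of users. Here the gain must survive as $k\to\infty$, although each user's influence on a test vanishes.

### C. Contributions

The proofs rest on the following ideas.

(i) We regard the occupied bins of [11] as users of a multiple-access channel, so that adaptivity becomes feedback.

(ii) We give each user public *flags*, only half of which correspond to actual inclusion in a test. The count remains nearly Poisson, so almost no information is lost, but the dependence created by a test is concentrated on a bounded number of identifiable users. The flags are conveyed by superposition coding.

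(iii) We show that weakly dependent pairs of users suffice to improve the Poisson input of any channel for which that input is suboptimal.

(iv) We show that public discussion, in the sense of [22], [23], is free for the purpose of computing $C_\infty$.

(v) For converses, we prove a many-user form of the wringing technique [24], [25], which is related to correlation rounding [26]. We also use the dependence-balance idea of [27].

## II. Main Results

For a distribution $P$ on $\{0,1,\dots\}$, let $\mathcal I(P)=I(N;Y)$ when $N\sim P$. Define

$$C_{\rm Poi}=\max_{\nu>0}\mathcal I(\mathrm{Poi}(\nu)),\qquad C_{\rm Sh}=\sup_P\mathcal I(P).$$

Let $C_{\rm ind}$ be the supremum of $\mathcal I(P)$ over laws of finite sums of independent Bernoulli variables. Then $C_{\rm Poi}\le C_{\rm ind}\le C_{\rm Sh}$.

**Theorem 1.** *We have $C_1=C_{\rm Poi}$. If $C_{\rm Poi}=C_{\rm Sh}$, then $C_1=C_2=\dots=C_\infty$. Otherwise $C_2>C_1$.*

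The formula for $C_1$ is essentially classical, and we prove it for completeness. The new assertion is the last one.

**Corollary 1.**

*(a) Suppose that the outcome is binary and $W_s(1)$ is monotone in $s$. Then $C_\infty=C_1$ if and only if $W_s(1)$ takes only two values, that is, the test is a threshold test followed by a binary channel.*

*(b) If the outcome reports which of $q\ge3$ intervals contains $N$, then $C_2>C_1$.*

To describe $C_\infty$, define a *feedback scheme* with $K$ users and $m$ tests as follows. User $i$ holds a private variable $V_i$, and there is a public variable $\Omega$. These variables are independent and take finitely many values. In test $t$, user $i$ sends a bit $X_{it}=f_{it}(V_i,\Omega,Y^{t-1})$, and everyone observes $Y_t\sim W_{N_t}$, where $N_t=\sum_iX_{it}$. The *information* of the scheme is $I(V;Y^m\mid\Omega)$, with $V=(V_1,\dots,V_K)$. Let $C_{\rm fb}$ be the supremum of the information per test over all $K$, $m$ and schemes.

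**Theorem 2.** *We have $C_\infty=\lim_{r\to\infty}C_r=C_{\rm fb}$. Every smaller rate is achievable with a bounded number of stages and expected decoding time $k(\log p)^{O(1)}$.*

The next result says that the Shannon bound is attained either in two stages or in no bounded number of stages.

**Theorem 3.** *We have $C_2\ge C_{\rm ind}$. If $C_{\rm ind}<C_{\rm Sh}$, then $C_r<C_{\rm Sh}$ for every finite $r$.*

**Theorem 4.**

*(a) In the collision model, $C_r<C_\infty=\log3$ for every finite $r$. Consequently, $C_r<C_{r+1}$ for infinitely many $r$.*

*(b) In the dilution model, for every $u\in(0,1)$,*

$$C_{\rm ind}=C_1<C_2\le C_\infty<C_{\rm Sh}=\log2.$$

The first equality in (b) shows that isolating the defectives and then applying codes without feedback gains nothing under dilution. The improvement requires the bins to cooperate.

**Proposition 1.** *For $0<R<C_r$ with $r$ finite, exact recovery with vanishing error probability is possible in $r+1$ stages using $k\ell/R+O(k\log k)$ tests. In the dilution and collision models, with $k=O(p^\theta)$ for some $\theta<1$, it is possible in $r+2$ stages using $k\ell/R$ tests.*

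Converses for approximate recovery also apply to exact recovery. Hence the adaptivity gap for dilution and the infinite hierarchy for collisions both hold for exact recovery, at every sparsity exponent $\theta<1$.

Section III contains the achievability proofs and Section IV the converses. Decoding time is discussed in Section V, and the remaining claims are proved in the appendices.

## III. Algorithms and Their Analysis

We first record a continuity property. Write $\|\cdot\|$ for total variation distance. Since $\mathcal I(P)=H(\mathbb EW_N)-\mathbb EH(W_N)$ and the output alphabet is finite, there is a concave nondecreasing function $\omega$ with $\omega(0+)=0$ such that

$$|\mathcal I(P)-\mathcal I(P')|\le\omega\big(\mathbb E\|W_N-W_{N'}\|\big) \tag{2}$$

for every coupling of $N\sim P$ and $N'\sim P'$. Thus $\mathcal I$ is continuous in total variation, and it tends to zero when $N\to\infty$ in probability. In particular, the maximum defining $C_{\rm Poi}$ is positive and is attained at some $\mu\in(0,\infty)$, which we fix.

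### A. Bins as Users

Call a channel with i.i.d. inputs $V_1,\dots,V_K$ and output $Z$ *symmetric* if $I(V_A;Z\mid V_{A^c})$ depends only on $|A|$. A feedback scheme is symmetric if this holds for $Z=(Y^m,\Omega)$. Any scheme can be made symmetric without changing its information: give each user an independent copy of the whole tuple $V$, and assign roles by a public random permutation.

The following is the standard multiple-access coding theorem in the form we need.

**Lemma 1.** *Consider a symmetric channel with finite alphabets, and let $0<R<I(V;Z)/K$. Give each user at most $e^{bR}$ independent codewords of length $b$, with i.i.d. entries distributed as $V_1$. There are $c>0$ and a decoder, treating the users symmetrically, that recovers any fixed tuple of messages with probability at least $1-e^{-cb}$ for large $b$.*

*Proof.* By independence and symmetry, $I(V_i;Z\mid V^{i-1})=I(V_i;Z,V^{i-1})$ is nondecreasing in $i$. The chain rule therefore gives $I(V_A;Z\mid V_{A^c})\ge|A|I(V;Z)/K$.

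Fix $R<R'<I(V;Z)/K$. The decoder looks for a unique tuple for which, for every nonempty $A$, the sum of $\log\frac{P(Z\mid V)}{P(Z\mid V_{A^c})}$ over the $b$ positions exceeds $b|A|R'$. The true tuple fails with exponentially small probability, by Hoeffding's inequality. Each of the at most $e^{b|A|R}$ tuples that are wrong exactly on $A$ passes with probability at most $e^{-b|A|R'}$, by Markov's inequality. ∎

Partition the items into $\lceil k\ell\rceil$ bins whose sizes differ by at most one.

**Lemma 2.** *Using $\lceil k\sqrt\ell\rceil$ non-adaptive tests, one can accept a set of bins such that, with probability $1-o(1)$, it differs from the set of occupied bins in $o(k)$ bins. With probability $1-o(1)$, only $o(k)$ defectives share a bin with another defective.*

*Proof.* The expected number of defectives sharing a bin is $O(k/\ell)$. Condition on a set $S$ for which this number is at most $k/\sqrt\ell$.

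For some $y$, the function $\nu\mapsto\mathbb EW_{\mathrm{Poi}(\nu)}(y)$ is nonconstant. Its derivative is $q_1-q_0$, where $q_s=\mathbb EW_{s+\mathrm{Poi}(\nu)}(y)$. Fix $\nu>0$ with $q_1\ne q_0$, and include each bin in each test independently with probability $\nu/k$.

For a bin with $s\in\{0,1\}$ defectives, the number of tests that contain it and return $y$ is binomial with mean $(q_s+o(1))\nu\sqrt\ell$. Thresholding halfway between the two limiting means errs with probability $e^{-\Omega(\sqrt\ell)}$. The expected number of errors is $k\ell e^{-\Omega(\sqrt\ell)}=o(k)$, and Markov's inequality completes the proof. ∎

> **Algorithm 1.**
>
> *Inputs:* a symmetric scheme with $K$ users, $m$ tests and information $I$, and a number $0<R<I/K$. Set $b=\lceil\ell/R\rceil$.
>
> 1. Apply Lemma 2. Split the accepted bins into groups of $K$, discarding any remainder.
> 2. Give each item an independent codeword $(v_1,\dots,v_b)$ as in Lemma 1. In each group, run $b$ independent copies of the scheme in parallel. An item in the $i$th bin enters test $t$ of copy $c$ if $f_{it}(v_c,\Omega,Y^{t-1})=1$, where $\Omega$ and $Y^{t-1}$ belong to that copy.
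> 3. Use the decoder of Lemma 1 to output one item from each bin.

**Analysis.** If every bin of a group contains exactly one defective, then the counts are exactly those of the scheme, with the identities of the defectives as messages. All but $o(k)$ groups have this property. Each bin has at most $e^{bR}$ items, so Lemma 1 and Markov's inequality give $o(k)$ mistakes in total.

The number of tests is $(1+o(1))k\ell m/(KR)$. Here and below, an algorithm gives up if it would exceed its stated budget, which happens with probability $o(1)$.

Thus every rate below $I/m$ is achievable in at most $m+1$ stages. This proves $\lim_rC_r\ge C_{\rm fb}$. Taking $m=1$ proves $C_2\ge C_{\rm ind}$.

### B. Dependent Pairs Improve the Poisson Input

For $0<a\le1/2$ and $0\le\phi\le\pi/3$, a *pair of type $(a,\phi)$* is a pair of bits with

$$\mathbb P[X=1]=\mathbb P[X'=1]=a\cos\phi,\qquad\mathbb P[X=X'=1]=a^2.$$

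The joint probability is between one and four times the product of the marginals, and

$$\mathbb E(1+z)^{X+X'}=(1+ae^{i\phi}z)(1+ae^{-i\phi}z). \tag{3}$$

**Lemma 3.** *Suppose that $C_{\rm Poi}<C_{\rm Sh}$, and let $0<a_0\le1/2$. There is a finite independent collection of single bits and pairs, with at least one pair and with $a\le a_0$ for each pair, whose total sum has a law $P^\sharp$ satisfying $\mathcal I(P^\sharp)>C_{\rm Poi}$.*

*Proof.* Let $P_0=\mathrm{Poi}(\mu)$, let $Q=P_0W$ be its output law, and put $g(s)=D(W_s\|Q)$. Since $Q$ has full support, $g$ is bounded and

$$\mathcal I(P)=\sum_sP(s)g(s)-D(PW\|Q),\qquad D(PW\|Q)=O(\|P-P_0\|^2). \tag{4}$$

The function $G(\nu)=e^{-\nu}\sum_sg(s)\nu^s/s!$ is entire. By (4) and the optimality of $\mu$, we have $G'(\mu)=0$. If $G$ were constant, then $g$ would be constant, and (4) would give $C_{\rm Sh}=C_{\rm Poi}$. Hence $G^{(h)}(\mu)\ne0$ for some $h\ge2$.

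For a finite family of parameters $(a,\phi)$, allowing any $a>0$ for now, define

$$\sigma_s=\sum 2a^s\cos(s\phi).$$

We claim that, for each $h\ge2$, the vector $(\sigma_2,\dots,\sigma_h)$ takes every value in $\mathbb R^{h-1}$. Taking unions of families adds these vectors, and multiplying every $a$ by $\lambda$ multiplies $\sigma_s$ by $\lambda^s$. For $h=2$, the choices $\phi=0$ and $\phi=\pi/3$ give both signs, which proves the claim.

Assume the claim for $h-1$. Start with the single parameter $(1,0)$ or $(1,2\pi/(3h))$, for which $\sigma_h$ equals $2$ or $-1$ respectively. Let $v_2,\dots,v_{h-1}$ be its lower sums. For each $2\le s<h$, choose a family with $\sigma_s=-v_s$ and with all the other sums of orders $2,\dots,h-1$ equal to zero. Replace it by $L$ copies, each scaled by $L^{-1/s}$. This preserves those sums and multiplies its $\sigma_h$ by $L^{1-h/s}$, which tends to zero.

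For large $L$, the union therefore has $\sigma_2=\dots=\sigma_{h-1}=0$, and $\sigma_h$ has whichever sign we chose. Rescaled copies of these two unions adjust the last coordinate freely, so the claim follows.

Now choose a family with $\sigma_2=\dots=\sigma_{h-1}=0$ and $(-1)^{h-1}\sigma_h=\operatorname{sign}G^{(h)}(\mu)$. Scale it by a small $\epsilon>0$, take independent pairs of the resulting types, and add an independent $\mathrm{Poi}(\mu-\epsilon\sigma_1)$ variable. By (3), the sum $N$ satisfies

$$\mathbb E(1+z)^N=e^{\mu z}\exp\Big(\sum_{s\ge h}\frac{(-1)^{s-1}\sigma_s\epsilon^sz^s}{s}\Big).$$

Regard both sides as power series in $x=1+z$, with the $\ell^1$ norm on coefficients. This norm is submultiplicative and $z$ has norm $2$, so the expansion converges in norm for small $\epsilon$. The law $P_\epsilon$ of $N$ thus satisfies

$$P_\epsilon=P_0+\frac{(-1)^{h-1}\sigma_h\epsilon^h}{h}\,\frac{d^h}{d\nu^h}\mathrm{Poi}(\nu)\Big|_{\nu=\mu}+O(\epsilon^{h+1})$$

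in $\ell^1$. Substituting in (4) gives

$$\mathcal I(P_\epsilon)=C_{\rm Poi}+\frac{|G^{(h)}(\mu)|}{h}\epsilon^h+O(\epsilon^{h+1}).$$

Fix a sufficiently small $\epsilon$, and use (2) to replace the Poisson summand by a binomial one. ∎

### C. Creating the Pairs at Almost No Cost

The first stage of a two-stage algorithm must be designed before the occupied bins are known. We therefore need a scheme whose first round depends on neither the identities nor the exact number of its users. A *round* is a batch of tests whose inputs depend only on the outcomes of earlier batches. Let

$$\mathcal J_K=\{j\in\mathbb N:|j-K|\le K^{2/3}\}.$$

**Lemma 4.** *Suppose that $C_{\rm Poi}<C_{\rm Sh}$. There is $\gamma_0>0$ such that, for every large $K$, there are $m$ and symmetric two-round schemes, one for each number of users $j\in\mathcal J_K$, with $m$ tests and information at least $m(C_{\rm Poi}+\gamma_0)$.*

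*Moreover, the first-round inputs of user $i$ are $f(V_i,\Omega_i)$, where the $\Omega_i$ are i.i.d. components of $\Omega$. Neither $f$ nor the law of $(V_i,\Omega_i)$ depends on $i$ or $j$.*

*Proof.* We first fix some constants that do not depend on $K$.

**A source of dependent bits.** Let $s_0=\min\{s:W_s\ne W_0\}$ and $w=\max\{2,s_0\}$. Consider a test in which $w$ users send independent fair bits and all others send zero. Given that two specified bits among these have sum $s$, the outcome has law $Q_s=\mathbb EW_{s+\mathrm{Bin}(w-2,1/2)}$. By the choice of $w$, the laws $Q_0,Q_1,Q_2$ are not all equal.

There is an outcome $y^*$ with $Q_1(y^*)^2\ne Q_0(y^*)Q_2(y^*)$. Otherwise $\sum_y\sqrt{Q_0(y)Q_2(y)}=1$, which forces $Q_0=Q_2=Q_1$. Given $Y=y^*$, the two bits are therefore dependent, so some values $(x,x')$ have joint probability strictly greater than the product of their marginals.

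Take $L$ independent copies of this conditional pair. Let $E$ be the event that the first user's bits all equal $x$, and let $E'$ be the event that the second user's bits all equal $x'$. Fix $L$ so that

$$\Gamma=\frac{\mathbb P[E\cap E']}{\mathbb P[E]\,\mathbb P[E']}\ge4,$$

and put $a_0=\min\{\mathbb P[E],\mathbb P[E'],1/2\}$.

With private coins, the two users can now produce any type $(a,\phi)$ with $a\le a_0$. Put $\alpha=a\cos\phi$. The first user sends 1 with probability $\alpha/\mathbb P[E]$ on $E$, and sends 0 off $E$. With probability $\lambda$ the second user follows the analogous rule, and otherwise sends an independent $\mathrm{Bernoulli}(\alpha)$ bit. Both marginals equal $\alpha$. The joint probability is $\alpha^2(1-\lambda+\lambda\Gamma)$, which equals $a^2$ for some $\lambda\in[0,1]$.

Apply Lemma 3 with this $a_0$. Let $M$ be the number of pairs that it uses, and write $\mathcal I(P^\sharp)=C_{\rm Poi}+\gamma$. Set

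$$\kappa=\mathbb P[\mathrm{Poi}(2\mu)=w]\cdot\mathbb EW_{\mathrm{Bin}(w,1/2)}(y^*)>0,\qquad\beta=\frac{\kappa}{2ML}.$$

**Analysis of the first round.** Consider one test in which user $i$ sends $F_i\xi_i$, where the flags $F_i\sim\mathrm{Bernoulli}(2\mu/K)$ and the fair bits $\xi_i$ are independent. With $j$ users, write $I_j'=I(F;Y)$ and $I_j''=I(\xi;Y\mid F)$. Then

$$I_j'+I_j''=\mathcal I(\mathrm{Bin}(j,\mu/K))\to C_{\rm Poi}$$

as $K\to\infty$, uniformly over $j\in\mathcal J_K$.

The quantity $I_j'$ is the information between $Y$ and the number of flags. It is positive for $j\ge s_0$. It converges uniformly over $\mathcal J_K$, because the number of flags converges to $\mathrm{Poi}(2\mu)$. Hence, with $R_0=(1-1/K)\min_{j\in\mathcal J_K}I_j'/j$,

$$jR_0+I_j''\to C_{\rm Poi}\quad\text{uniformly over }j\in\mathcal J_K. \tag{5}$$

Fix a large $K$, and let the first round have $n_1$ tests, where $n_1\to\infty$. Let $\Omega_i$ be a public codebook of $\lfloor e^{n_1R_0}\rfloor$ words with i.i.d. $\mathrm{Bernoulli}(2\mu/K)$ entries. The private variable $V_i$ consists of a uniform index $U_i$ into this codebook, fair bits $\xi_{i1},\dots,\xi_{in_1}$, and coins for every possible role in every second-round test. In test $t$, user $i$ sends the $t$th entry of codeword $U_i$ multiplied by $\xi_{it}$.

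By Lemma 1, treating the fair bits as channel noise, $U=(U_1,\dots,U_j)$ can be decoded from $Y^{n_1}$ with probability $1-o(1)$. Given $(U,\Omega)$, the tests are independent. Fano's inequality and the chain rule now give

$$I(V;Y^{n_1}\mid\Omega)\ge n_1(jR_0+I_j'')-o(n_1). \tag{6}$$

**Analysis of the second round.** Everyone decodes the flags. A first-round test with exactly $w$ flags and outcome $y^*$ is *assigned* to two of its flagged users, chosen uniformly using public randomness.

There are $\lfloor\beta n_1\rfloor$ second-round tests. In each, a public uniform permutation of the users selects $M$ disjoint pairs and the single users needed for $P^\sharp$. Each selected pair consumes $L$ unused tests assigned to it and produces its required type. The single users use fresh coins, and everyone else sends zero. If the decoder reports failure or some pair would run short, all users send zero throughout the round.

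With the true flags, the probability $\kappa_j$ that a test is assigned tends to $\kappa$ as $K\to\infty$, uniformly over $\mathcal J_K$. By the law of large numbers, each pair receives $(\kappa_j+o(1))n_1/\binom j2$ tests and needs $(\kappa/2+o(1))n_1/\binom j2$. For large $K$, the event $\mathcal E$ that decoding is correct and no pair runs short therefore has probability $1-o(1)$.

The event $\mathcal E$ is determined by $(U,\Omega,Y^{n_1})$. Given these variables, the fair bits belonging to different first-round tests are independent, and the two bits of each assigned test have the conditional law described above. Each assigned test is used at most once. On $\mathcal E$, the second-round counts are thus conditionally i.i.d. with law $P^\sharp$. Since $U$ is part of $V$, the second-round outcomes $Y'$ satisfy

$$I(V;Y'\mid\Omega,Y^{n_1})\ge I(V;Y'\mid U,\Omega,Y^{n_1})\ge\beta n_1(C_{\rm Poi}+\gamma)-o(n_1). \tag{7}$$

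**Wrapping up.** Add (6) and (7), and apply (5). For large $K$ and then large $n_1$, the information per test is at least $C_{\rm Poi}+\gamma_0$ for every $j\in\mathcal J_K$, where $\gamma_0=\beta\gamma/(2+2\beta)$. The construction is invariant under relabeling the users, and its first round has the stated form. ∎

### D. The Two-Stage Algorithm

> **Algorithm 2.**
>
> *Inputs:* the schemes of Lemma 4. Set $R=(1-1/K)\,m(C_{\rm Poi}+\gamma_0)/(K+K^{2/3})$ and $b=\lceil\ell/R\rceil$.
>
> 1. Arrange the bins in cells of $\lceil K\ell\rceil$ bins, ignoring an incomplete last cell. Give each item a random codeword of length $b$, and give each bin $b$ independent copies of $\Omega_i$.
> 2. **First stage.** Perform the tests of Lemma 2. In parallel, run the first round of $b$ copies of the scheme in each cell, treating *every* bin of the cell as a user.
> 3. **Second stage.** In each cell with $j\in\mathcal J_K$ accepted bins, run the second round of the $j$-user scheme on those bins, and decode by Lemma 1. Handle all other accepted bins as in Algorithm 1, using a one-test scheme of positive information that does not depend on $K$.

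**Total number of mistakes.** Call a cell *clean* if its accepted bins are exactly its occupied bins and each of them contains one defective. By Lemma 2, all but $o(k)$ cells are clean.

Empty bins do not affect any count. Conditional on $S$ and the accepted set, a clean cell with $j\in\mathcal J_K$ defectives therefore runs exactly $b$ copies of the $j$-user scheme. By Lemma 1, it is decoded correctly with probability $1-o(1)$. The remaining accepted bins are covered by the analysis of Algorithm 1. There are thus $o(k)$ mistakes.

**Total number of tests.** There are $(1+o(1))k/K$ cells, and the numbers of defectives in any two converge jointly to independent $\mathrm{Poi}(K)$ variables. By Chebyshev's inequality, the fraction of cells whose number lies in $\mathcal J_K$ converges in probability to

$$\mathbb P[\mathrm{Poi}(K)\in\mathcal J_K]\ge1-K^{-1/3}.$$

The clean cells among these contain at least $(1-K^{-1/3})^2k-o(k)$ accepted bins. At most $2K^{-1/3}k+o(k)$ bins are left for the one-test scheme. The total number of tests is therefore

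$$k\ell\left(\frac1{C_{\rm Poi}+\gamma_0}+O(K^{-1/3})+o(1)\right).$$

Since $\gamma_0$ does not depend on $K$, a large fixed $K$ gives $C_2>C_{\rm Poi}$.

The same analysis proves $C_1\ge C_{\rm Poi}$ for every $W$. Use the one-test scheme in which each user sends a $\mathrm{Bernoulli}(\mu/K)$ bit, whose information tends to $C_{\rm Poi}$ uniformly over $\mathcal J_K$. Perform only the first stage, and decode the cells with $j\in\mathcal J_K$. This makes at most $2K^{-1/3}k+o(k)$ mistakes, so it suffices to let $K$ grow slowly with $p$.

### E. Reaching $\log3$ in the Collision Model

A *scheme with announcements* also allows prescribed users, at finitely many points between tests, to publish functions of their own private variables and the public history. Later inputs may depend on these announcements. Let $\mathcal H_t$ be the public history before test $t$, including $\Omega$.

**Lemma 5.** *Every scheme with announcements and $m$ tests satisfies $\sum_{t=1}^mI(N_t;Y_t\mid\mathcal H_t)\le mC_{\rm fb}$.*

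*Proof.* Call this sum $I_{\rm test}$. Let $H_{\rm ann}$ be the sum of the entropies of the announcements, each conditioned on the preceding history. By the chain rule, the information that the full transcript carries about $V$, given $\Omega$, is $I_{\rm test}+H_{\rm ann}$.

Fix a symmetric feedback scheme, with $K_0$ users say, whose information per test exceeds $C_{\rm fb}-\epsilon>0$. Take $K_0$ disjoint teams of users, each running $b$ independent copies of the given scheme in parallel.

Consider an announcement of conditional entropy $H$. In each team, the announcing user compresses its $b$ announcements to $b(H+\epsilon)$ nats, using the public histories as side information. These $K_0$ users transmit the results by Lemma 1, using at most $K_0b(H+\epsilon)/(C_{\rm fb}-\epsilon)+O(1)$ tests. Everyone decodes and continues. Both compression and transmission fail with probability $o(1)$ as $b\to\infty$.

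The result is an ordinary feedback scheme that reproduces all $K_0b$ transcripts with probability $1-o(1)$. By Fano's inequality, its information is at least $K_0b(I_{\rm test}+H_{\rm ann})-o(b)$. The definition of $C_{\rm fb}$ gives

$$I_{\rm test}+H_{\rm ann}\le C_{\rm fb}\left(m+\frac{H_{\rm ann}+O(\epsilon)}{C_{\rm fb}-\epsilon}\right).$$

Letting $\epsilon\to0$ cancels $H_{\rm ann}$. ∎

We now take $Y=\min\{N,2\}$ and construct a scheme with announcements whose outcomes are almost uniform.

**A uniform outcome.** Let $K$ users send independent $\mathrm{Bernoulli}(1/(K+1))$ bits. Their sum equals 0 and 1 with the same probability $q_K=(1+1/K)^{-K}>1/3$. Let two further users both send the same bit $U\sim\mathrm{Bernoulli}(\alpha)$, where $\alpha=1-1/(3q_K)$. Then $Y$ is uniform, and

$$I(U;Y)=H_2(\alpha)-\tfrac13H_2(3\alpha).$$

As $K\to\infty$, we have $\alpha\to1-e/3$ and $I(U;Y)\to0.113\ldots$. Fix $K\ge3$ with $I(U;Y)<0.2$.

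**Producing shared bits.** After an outcome $Y=1$, exactly one of the $K$ users has sent 1, and its identity is uniform. Run the following elimination for a fixed number of steps. While more than two users remain, each remaining user that sent 0 independently announces its withdrawal with probability $\eta$ in each step.

For small $\eta$ and sufficiently many steps, exactly two users remain with probability greater than $0.9$. By symmetry they form a uniform pair. The transcript has the same likelihood whichever of them sent 1. They therefore share a bit that is fair given the public history. Bits obtained from different tests are conditionally independent.

**Spending shared bits.** Run a sequence of blocks, each with a fresh team of $K$ users sending the independent bits above. A block has $\binom K2$ sub-blocks of $b$ tests, one for each pair in the previous team. The eliminations take place at the end of the block.

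Fix $0<R<I(U;Y)$. In its sub-block, a pair uses $\lfloor bR/\log2\rfloor$ shared bits to select a word from a fresh public codebook with i.i.d. $\mathrm{Bernoulli}(\alpha)$ entries. Both users send this word. In the first block, or if the pair has too few bits, take $U=0$ instead.

With probability $1-o(1)$ as $b\to\infty$, at least a fraction $1/3-o(1)$ of the outcomes in a block equal 1, and every pair in its team collects at least $0.3b$ bits. This is enough, since $R<0.2<0.3\log2$.

After the first block, Lemma 1 with one user shows that each selected index is decodable from its sub-block. The channel is deterministic, so the contribution of that sub-block to the sum in Lemma 5 is

$$H(Y^b\mid\mathcal H)=I(\text{index};Y^b\mid\mathcal H)+H(Y^b\mid\text{index},\mathcal H)\ge bR+bH(Y\mid U)-o(b),$$

where $\mathcal H$ is the preceding history. Let $b\to\infty$, then let the number of blocks grow, and finally let $R\uparrow I(U;Y)$. Lemma 5 yields $C_{\rm fb}\ge H(Y)=\log3$.

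## IV. Converse Bounds

### A. Fully Adaptive and Non-Adaptive Testing

Under approximate recovery, there is $\epsilon\to0$ such that $|\widehat S\triangle S|\le\epsilon k$ with probability $1-o(1)$. Hence

$$H(S\mid\widehat S)\le\log2+\epsilon k\log\frac{ep}{\epsilon k}+o(1)\log\binom pk=o(k\ell). \tag{8}$$

Generate $S$ by partitioning the items uniformly into $k$ nearly equal parts and choosing an independent uniform position $V_i$ in each part. Let $\Omega$ consist of this partition and the algorithm's randomness. For each value of $\Omega$, the algorithm is a feedback scheme with $k$ users. By (8),

$$(1-o(1))k\ell\le I(V;Y^n\mid\Omega)\le nC_{\rm fb}. \tag{9}$$

Thus $C_\infty\le C_{\rm fb}$, which completes the capacity identity in Theorem 2. The chain rule also gives $C_{\rm fb}\le C_{\rm Sh}$.

For a non-adaptive algorithm, condition only on its randomness. Then $I(S;Y^n)\le\sum_tI(N_t;Y_t)$, and each $N_t$ is hypergeometric. Every sequence of such laws has a subsequence whose means converge in $[0,\infty]$. If the limit is finite, the laws converge to a Poisson law, since $k\to\infty$ and $k=o(p)$. If it is infinite, the count tends to infinity in probability.

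By (2), it follows that $I(N_t;Y_t)\le C_{\rm Poi}+o(1)$ uniformly over all pools. With (8), this gives $C_1\le C_{\rm Poi}$ and completes the proof of Theorem 1.

### B. A Bounded Number of Stages

For a random vector $V$, write $\Delta(V)=\sum_iH(V_i)-H(V)$. This is the divergence of its law from the product of its marginals. It cannot increase when coordinates are grouped or when functions are applied to them separately.

**Lemma 6.** *For every $\epsilon>0$ there is $A=A(\epsilon,W)$ with the following property. Let $V_1,\dots,V_K$ have any joint law on finite sets, and perform $n$ tests in which $X_{it}$ is a function of $V_i$ alone. Then*

$$I(V;Y^n)\le n(C_{\rm ind}+\epsilon)+A\,\Delta(V).$$

The point is that $A$ does not depend on $K$.

*Proof.* Fix $\delta>0$ with $\omega(2\delta)\le\epsilon$. Choose $s_1\ge1$ such that $\|W_s-W_{s'}\|\le\delta/2$ for all $s,s'\ge s_1$. Place the users independently and uniformly in $J=\lceil s_1^2/\delta\rceil$ boxes, independently of $V$.

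Let $Z_{jt}$ be the OR of the inputs from box $j$ in test $t$. Put $Z_t=(Z_{1t},\dots,Z_{Jt})$ and $\widetilde N_t=\sum_jZ_{jt}$. The first $\min\{N_t,s_1\}$ users sending 1 occupy distinct boxes with probability at least $1-\delta/2$. In that event, either $\widetilde N_t=N_t$ or both are at least $s_1$. Therefore

$$\mathbb E\|W_{N_t}-W_{\widetilde N_t}\|\le\delta. \tag{10}$$

Let $d=\lfloor\Delta(V)/\delta^2\rfloor+1$, and choose independent uniform test indices $t_1,\dots,t_d$. Define the conditional version of $\Delta$ by conditioning every entropy. For fixed boxes and indices, the chain rule gives

$$\sum_{\tau=1}^d\Delta(Z_{t_\tau}\mid Z_{t_1},\dots,Z_{t_{\tau-1}})\le\sum_jH(Z_{jt_1},\dots,Z_{jt_d})-H(Z_{t_1},\dots,Z_{t_d})\le\Delta(V).$$

Let $\Sigma_\tau$ consist of the box assignment, the indices $t_1,\dots,t_{\tau-1}$, and the vectors $Z_{t_1},\dots,Z_{t_{\tau-1}}$. After averaging, some $\Sigma=\Sigma_\tau$ satisfies

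$$\frac1n\sum_t\Delta(Z_t\mid\Sigma)\le\delta^2.$$

By Pinsker's inequality, the conditional law of $Z_t$ is within $\delta$ of a product law, on average over $t$ and $\Sigma$. Hence the conditional law of $\widetilde N_t$ is on average within $\delta$ of the law of a sum of independent bits. Combining this with (10), (2) and the concavity of $\omega$ gives

$$I(V;Y^n\mid\Sigma)\le\sum_tI(N_t;Y_t\mid\Sigma)\le n(C_{\rm ind}+\epsilon).$$

Finally, $I(V;\Sigma)\le(d-1)J\log2\le J\Delta(V)/\delta^2$. Adding the last two bounds proves the lemma. ∎

**Proof of the converse in Theorem 3.** Choose $\epsilon>0$ so that $C_{\rm ind}+\epsilon=cC_{\rm Sh}$ with $c<1$. Represent an $r$-stage algorithm as in (9). Let $n_s$ be the expected size of stage $s$, let $I_s$ be the information it gives about $V$ conditional on the earlier history, and put $T_s=I_1+\dots+I_s$.

The $V_i$ are initially independent. The history $\mathcal H$ before stage $s$ therefore satisfies

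$$\Delta(V\mid\mathcal H)\le H(V)-H(V\mid\mathcal H)=T_{s-1}.$$

Applying Lemma 6 for each value of $\mathcal H$ gives $I_s\le cn_sC_{\rm Sh}+AT_{s-1}$.

Let $D=nC_{\rm Sh}-T_r$. Every stage satisfies $I_s\le n_sC_{\rm Sh}$, and $\sum_sn_s\le n$, so $D\ge0$ and $n_sC_{\rm Sh}\le I_s+D$. It follows that $I_s\le A'(D+T_{s-1})$, where $A'=\max\{c,A\}/(1-c)$. Equivalently,

$$D+T_s\le(1+A')(D+T_{s-1}).$$

Iterating gives $nC_{\rm Sh}\le(1+A')^rD$. By (9),

$$C_r\le\big(1-(1+A')^{-r}\big)C_{\rm Sh}<C_{\rm Sh}.\qquad∎$$

## V. Discussion: Decoding Time and Limitations

Exhaustive decoding in Lemma 1 already takes time polynomial in $p$, since $K$ is fixed. To obtain the bound in Theorem 2, put $b'=\lceil(2/c)\log\ell\rceil$, with $c$ from Lemma 1. Write each item's position within its bin in base $\lfloor e^{b'R}\rfloor$, and encode each digit separately with a code of length $b'$.

The total length remains $(1+o(1))\ell/R$. Each digit is decoded in time $\ell^{O(1)}$ with error probability at most $\ell^{-2}$, so a union bound covers all the digits in a group. Lemma 2 involves $O(k\ell^{3/2})$ bin–test incidences in expectation. The expected decoding time is thus $k(\log p)^{O(1)}$ for both Algorithm 1 and Algorithm 2.

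The constants in these algorithms may be very large, and the gain supplied by Lemma 3 may be small. The formula for $C_{\rm fb}$ is not single-letter, and we have not evaluated it for the dilution model. We also do not know whether that model needs unboundedly many stages to reach its adaptive capacity.

## Appendix A: Specific Models

**Proof of Corollary 1(a).** Suppose that $C_{\rm Poi}=C_{\rm Sh}$. By (4), mixing $P_0$ with a point mass at $s$ with weight $\epsilon$ changes $\mathcal I$ by $\epsilon(g(s)-C_{\rm Poi})+O(\epsilon^2)$. Hence $g(s)\le C_{\rm Poi}$ for all $s$. The mean of $g$ under $P_0$ is $C_{\rm Poi}$, and $P_0$ has full support, so $g$ is constant. Binary divergence is strictly convex in its first argument, so $W_s(1)$ takes at most two values.

Conversely, a monotone test with two values is a threshold test followed by a binary channel. The probability that $\mathrm{Poi}(\nu)$ reaches the threshold takes every value in $(0,1)$, so $C_{\rm Poi}=C_{\rm Sh}$. Now apply Theorem 1. ∎

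**Proof of Corollary 1(b).** Here $C_{\rm Sh}=\log q$. If $C_{\rm Poi}=\log q$, then the first two intervals have Poisson probabilities $e^{-\mu}A_1(\mu)=e^{-\mu}A_2(\mu)=1/q$, where $A_1$ and $A_2$ are distinct polynomials with rational coefficients. Both $\mu>0$ and $e^\mu=qA_1(\mu)$ would then be algebraic. This contradicts Lindemann's theorem that the exponential of a nonzero algebraic number is transcendental. ∎

**Proof of Theorem 4(a).** Section III-E and Theorem 2 give $C_\infty=C_{\rm Sh}=\log3$. If a sum of independent bits has law $P$ with $P(0)>0$, and the bits have odds $o_i$, then

$$P(0)=\prod_i(1+o_i)^{-1}\ge\exp\Big(-\sum_io_i\Big)=e^{-P(1)/P(0)}.$$

Since $e^{-1}>1/3$, this excludes a neighborhood of $P(0)=P(1)=1/3$. Hence $C_{\rm ind}<\log3$, and Theorem 3 gives $C_r<\log3$. The last assertion follows from $C_r\to C_\infty$. ∎

**Proof of Theorem 4(b).** Here $\mathcal I(P)=H_2(\mathbb Eu^N)-\mathbb EH_2(u^N)$. Equal masses at zero and at a large count show that $C_{\rm Sh}=\log2$. Corollary 1(a) and Theorem 1 give $C_2>C_1$.

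To show that $C_{\rm ind}=C_{\rm Poi}$, write $N=X+N'$, where $X$ is a bit independent of $N'$. Replace $X$ by an independent Poisson variable $X'$ with $\mathbb Eu^{X'}=\mathbb Eu^X$. The function $\psi(x)=\mathbb EH_2(xu^{N'})$ is concave. Outside $(u,1)$, it therefore lies below the affine function that agrees with it at $u$ and $1$. Since $u^{X'}\notin(u,1)$ and $u^X\in\{u,1\}$, we get $\mathbb E\psi(u^{X'})\le\mathbb E\psi(u^X)$. The replacement thus does not decrease $\mathcal I$. Replacing every bit in turn produces a Poisson count.

It remains to prove $C_{\rm fb}<\log2$. In any feedback scheme, the chain rule and the independence of the $V_i$ give

$$\sum_t\sum_iI(X_{it};Y_t\mid\mathcal H_t)\le\sum_iI(V_i;Y^m\mid\Omega)\le I(V;Y^m\mid\Omega)\le m\log2. \tag{11}$$

Fix a test and a history for which the count has law $P$ with $\mathbb EN>0$, and put $P^*(s)=sP(s)/\mathbb EN$. By convexity of divergence,

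$$\sum_iI(X_i;Y)\ge\sum_i\mathbb P[X_i=1]\,D(P_{Y\mid X_i=1}\|PW)\ge\mathbb E[N]\,D(P^*W\|PW).$$

If $\mathcal I(P)\to\log2$, then $P(0)\to1/2$ and the remaining mass escapes to infinity. In that case $\mathbb EN\to\infty$ and $D(P^*W\|PW)\to\log2$.

There is therefore $\delta>0$ such that $\mathcal I(P)>\log2-\delta$ forces $\sum_iI(X_i;Y)\ge2\log2$. By (11), this occurs for at most half of the tests on average. Hence $C_{\rm fb}\le\log2-\delta/2$. ∎

## Appendix B: Exact Recovery

We prove Proposition 1 by the clean-up approach of [11], [16]. Run an $r$-stage algorithm at a rate strictly between $R$ and $C_r$. With probability $1-o(1)$ it makes at most $k'$ mistakes, for some sequence $1\le k'=o(k)$.

With $s_0=\min\{s:W_s\ne W_0\}$, choose $y$ such that $\delta=|W_{s_0}(y)-W_0(y)|>0$. Select $s_0-1$ random members of $\widehat S$, retain them in the estimate, and add them to every further test. They are all defective with probability $1-o(1)$. A test with no other defective then has law $W_0$, and a test with exactly one other defective has law $W_{s_0}$.

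Test each remaining member of $\widehat S$ separately $O(\log k)$ times. In the same stage, perform $O(k'\log p)$ tests on the complement of $\widehat S$, including each item independently with probability $\delta/(4k')$. Such a test, given that it contains a particular item, contains some other missed defective with probability at most $\delta/4$.

By Chernoff bounds and a union bound, comparing each item's frequency of the outcome $y$ with $(W_0(y)+W_{s_0}(y))/2$ classifies all items correctly with probability $1-o(1)$. The additional cost is $O(k\log k)+o(k\ell)$.

In the dilution and collision models, $s_0=1$ and a pool without defectives always returns 0. First test each member of $\widehat S$ alone $\lceil\sqrt\ell\rceil$ times, and keep those that return a nonzero outcome at least once. This removes every false positive and, with probability $1-o(1)$, only $o(k)$ defectives. Then search the complement as above, with a suitably enlarged $k'=o(k)$. When $k=O(p^\theta)$ with $\theta<1$, we have $\log p=O(\ell)$, so these two stages use $o(k\ell)$ tests. ∎
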